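# Limits of design point selection for functional Tucker decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

The functional Tucker decomposition transfers a tensor to new points of a continuous mode, and its error bound assumes that whole slices are measured. We determine how far this bound can be improved by choosing $N$ noiseless entries freely. We consider tensors of bounded kernel norm with $D\ge2$ discrete modes of size $n$, incoherent discrete factors of bounded rank, and $N\ge Cn$. For a Sobolev kernel with scalar interpolation rate $p^{-\beta}$, $\beta>1/2$, the minimal error has order $\min\{1,n^D/N\}^\beta$ for whole slices and $(n/N)^{1/2}\min\{1,n^2/N\}^{\beta-1/2}$ for a fixed set of entries. It has order $(n/N)^\beta$ if the design is either randomized or adaptive, and $N^{-\beta}$ if it is both. The constants are independent of $n$ and $N$, and randomized methods must succeed with probability $2/3$. For the Gaussian kernel, randomization or adaptivity alone gives the optimal error $\exp(-\Theta(N\log N))$. The best fixed design has error of order $(n/N)^{1/2}$ up to $N=n^2/2$, and $\exp(-\Theta((N/n)\log(N/n)))$ from $N=Cn^2$ on.

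## 1 Introduction

Multiway data often have a mode, such as time or wavelength, that samples a continuous variable. Functional tensor decompositions represent the factors of this mode in a reproducing kernel Hilbert space (RKHS) [2–4]. Steidle, De Jonghe and Ishteva [1] introduced a functional Tucker decomposition (FTD) and used it to transfer a tensor from its design points to new points. Their Theorem 3.2 bounds the noiseless transfer error by a power function. The data in that theorem are *aligned*: every design point contributes a complete slice. The selection of design points and the use of unaligned data are left for future work.

Several publications address parts of these questions. Algorithms for unaligned functional tensors are given in [3, 4], and upper bounds for sparsely observed tensors with smooth modes in [5, 6]. Cai and Yuan [7] separate common from independent designs when a mean function is estimated under noise. For tabular $n\times n$ matrices of bounded rank and coherence, exact completion needs order $n^2$ entries from a fixed pattern [8, 9]. Order $n$ entries suffice for a random set of rows and columns [9], and adaptive sampling completes tensors from similarly few entries [10, 11]. Fixed patterns for approximate tensor completion are studied in [12]. Rank-one functions whose modes are all continuous are treated in [13, 14], and Heinrich [15] separates adaptive from nonadaptive randomized approximation of vector-valued functions without rank constraints.

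In this work we prove matching lower and upper bounds on the transfer error for five classes of designs. We assume noiseless data, bounded ranks and incoherent discrete factors. Table 1 shows the result for equal mode sizes, and Theorems 3.1 and 3.2 allow unequal sizes. To our knowledge, matching bounds in both the budget and the mode sizes were not known for unaligned functional Tucker tensors.

**Table 1.** Minimal error $E$ from $N$ entries, for $D$ discrete modes of size $n$. Here $\psi(t)=t\log t$, $\beta>1/2$, and $C_0$ is a large constant.

| Design | Budget | Sobolev kernel: order of $E$ | Gaussian kernel: $E$ |
|---|---|---|---|
| aligned | $N\ge C_0n^D$ | $(n^D/N)^\beta$ | $e^{-\Theta(\psi(N/n^D))}$ |
| fixed | $C_0n\le N\le n^2/2$ | $(n/N)^{1/2}$ | $\Theta((n/N)^{1/2})$ |
| fixed | $N\ge C_0n^2$ | $n^{-1/2}(n^2/N)^\beta$ | $e^{-\Theta(\psi(N/n))}$ |
| randomized | $N\ge C_0n$ | $(n/N)^\beta$ | $e^{-\Theta(\psi(N))}$ |
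| adaptive | $N\ge C_0n$ | $(n/N)^\beta$ | $e^{-\Theta(\psi(N))}$ |
| randomized and adaptive | $N\ge C_0n$ | $N^{-\beta}$ | $e^{-\Theta(\psi(N))}$ |

While the proofs use tabular completion, the rates do not follow from completing each slice. For fixed designs, exact slice completion yields nothing below order $n^2$ entries. Above that, it misses the factor $n^{-1/2}$ for Sobolev kernels and a factor of about $n$ in the exponent for the Gaussian kernel.

Section 2 collects notation and kernel estimates. Section 3 defines the design classes, gives an adaptive algorithm and states the theorems. Section 4 proves the lower bounds, and Section 5 concludes. The upper bounds are proved in the appendices.

## 2 Notation and preliminaries

### 2.1 Quasitensors and incoherence

Let $D\ge2$ and $n_1\ge\dots\ge n_D\ge2$. Put $\Lambda=[n_1]\times\dots\times[n_D]$ and $V=|\Lambda|$. We write $\|\cdot\|$ for the Frobenius norm, $\circ$ for the outer product and $\bullet_k$ for the mode-$k$ product.

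A quasitensor $\mathcal T$ has *slices* $\mathcal T(x)\in\mathbb R^\Lambda$ for $x\in[0,1]$ and *continuous fibers* $\mathcal T_\omega:[0,1]\to\mathbb R$ for $\omega\in\Lambda$. A *position* is a pair $(\omega,x)$. A *mode-$k$ fiber* is obtained by fixing $x$ and all discrete indices except the $k$th.

Fix an integer $\kappa\ge2$. A subspace $U\subset\mathbb R^n$ is *incoherent* if
$$y_i^2\le\kappa\|\mathbf y\|^2/n\qquad\text{for all }\mathbf y\in U,\ i\in[n].$$
Equivalently, the diagonal entries of its orthogonal projector are at most $\kappa/n$. Hence $\dim U\le\kappa$. The usual condition with rank $r$ and coherence $\mu$ corresponds to $\kappa=\mu r$.

A tabular tensor is incoherent if it lies in $U_1\otimes\dots\otimes U_D$ for incoherent subspaces $U_k$. A quasitensor is incoherent if all its slices lie in one such product. It then has an FTD with discrete ranks at most $\kappa$ and continuous rank at most $\kappa^D$. An incoherent tabular tensor satisfies
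$$\mathcal X_\omega^2\le\kappa^D\|\mathcal X\|^2/V.\tag{1}$$
Therefore, if $\mathcal X\neq0$, it has at least $V/\kappa^D$ nonzero entries, and at least $V/(2\kappa^D)$ entries with $\mathcal X_\omega^2\ge\|\mathcal X\|^2/(2V)$.

### 2.2 Reproducing kernel Hilbert spaces

Let $\mathcal H$ be an RKHS on $[0,1]$, and set $\|\mathcal T\|_{\mathcal H}^2=\sum_\omega\|\mathcal T_\omega\|_{\mathcal H}^2$. Fix $2\le w\le\infty$, and let $\|\mathcal T\|_w$ be the $L_w$ norm of $x\mapsto\|\mathcal T(x)\|$. For $w=\infty$ this is the supremum of the normalized norm $|\tilde I|^{-1/2}\|\mathcal T_{\tilde I}\|$ over all finite transfer domains $\tilde I\subset[0,1]$. For $w=2$ it is the limit of that norm over fine uniform grids.

The constants $c,C>0$, and those implied by $\asymp$, depend only on $D$, $\kappa$, $w$ and the kernel. They may change from line to line.

For a finite set $I\subset[0,1]$, let $S_I$ be kernel interpolation, applied to each continuous fiber. Every slice of $S_I\mathcal T$ is a linear combination of the slices at $I$, with coefficients independent of $\mathcal T$. Define
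$$g(I)=\sup\{\|f\|_w:\ \|f\|_{\mathcal H}\le1,\ f|_I=0\}.$$
For $w=\infty$ this is the maximum of the power function. Since $S_I$ is an orthogonal projection and $w\ge2$, Minkowski's inequality gives
$$\|\mathcal T-S_I\mathcal T\|_w\le g(I)\|\mathcal T\|_{\mathcal H}.\tag{2}$$

**Sobolev kernels.** Here $\mathcal H=H^\alpha(0,1)$ with an equivalent norm and $\alpha>1/2$, as for Matérn kernels. Put $\beta=\alpha-1/2+1/w$. By [16], there are sets $I_p$ of $p$ points with
$$g(I_p)\le Cp^{-\beta}.\tag{3}$$
Rescaling a fixed smooth function shows that every interval of length $h$ contains in its interior the support of a *bump* $f$ with
$$\|f\|_{\mathcal H}=1,\qquad\|f\|_w\ge ch^\beta.\tag{4}$$

**The Gaussian kernel.** For $\mathcal K(x,y)=\exp(-(x-y)^2/(2d^2))$, put $\varphi(x)=\exp(-x^2/(2d^2))$. The RKHS consists of the functions
$$f(x)=\varphi(x)\sum_{j\ge0}\frac{f_jx^j}{d^j\sqrt{j!}},\qquad\|f\|_{\mathcal H}^2=\sum_jf_j^2<\infty,\tag{5}$$
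and any set $I_p$ of $p\ge1$ points satisfies
$$g(I_p)\le C^p/\sqrt{p!}.\tag{6}$$
See [17, Section 2.1 and Theorem 1.2].

The coefficients of a polynomial $\pi$ of degree at most $p$ are bounded by $C^{p+1}\|\pi\|_2$, as its expansion in shifted Legendre polynomials shows. Thus (5) gives
$$\|\varphi\pi\|_2\ge\rho_p\|\varphi\pi\|_{\mathcal H},\qquad\rho_p:=\frac1{C^{p+1}\sqrt{p!}}.\tag{7}$$

## 3 Design point selection

### 3.1 Setup

Let $\mathbb T$ be the class of incoherent quasitensors with $\|\mathcal T\|_{\mathcal H}\le1$. The core and all factors are unknown, and the core may be arbitrarily ill conditioned.

A *method* reads at most $N$ exact entries $\mathcal T_\omega(x)$ and returns an arbitrary function $\widehat{\mathcal T}$. Methods are measurable and respect the budget for every sequence of answers. The *error* of a method is the infimum of all $\varepsilon$ such that
$$\mathbb P\big(\|\widehat{\mathcal T}-\mathcal T\|_w\le\varepsilon\big)\ge2/3\qquad\text{for every }\mathcal T\in\mathbb T.$$
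For a deterministic method this is the worst-case error. We consider the minimal errors in five classes.

- $E^{\rm al}(N)$: only whole slices are read, at cost $V$ each. Adaptivity and randomization are allowed.
- $E^{\rm fix}(N)$: the method is deterministic, and its positions are fixed in advance.
- $E^{\rm ran}(N)$: the positions are random but do not depend on the answers.
- $E^{\rm ad}(N)$: the method is deterministic, and each position may depend on earlier answers.
- $E^{\rm ra}(N)$: both randomization and adaptivity are allowed.

Clearly $E^{\rm ra}\le\min\{E^{\rm ran},E^{\rm ad}\}$ and $\max\{E^{\rm ran},E^{\rm ad}\}\le E^{\rm fix}$.

Theorem 3.2 of [1] concerns aligned data and an update that uses the true core and discrete factors. In its notation, it states
$$|\tilde I|^{-1/2}\|\widehat{\mathcal T}_{\tilde I}-\mathcal T_{\tilde I}\|\le P^{\max}_{\mathcal K,\lambda/\mu_1}(\tilde I,I)\,\sqrt{\mu_s}\,\|\mathbf C^*\|_{\mathcal H}.\tag{8}$$
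Here $\sqrt{\mu_s}\|\mathbf C^*\|_{\mathcal H}\ge\|\mathcal T\|_{\mathcal H}$, with equality for continuous rank one. As $\lambda\downarrow0$, the power function factor for the worst $\tilde I$ tends to $g(I)$ with $w=\infty$.

### 3.2 Algorithm

All adaptive upper bounds come from one procedure. It combines adaptive fiber sampling [10] with maximal-volume interpolation [18].

Let $\mathbf Z$ be a basis matrix of a subspace $\widehat U\subset\mathbb R^n$. Choose a set $R$ of $\dim\widehat U$ *pivot* rows that maximizes $|\det\mathbf Z_R|$, and define $\mathbf Q\mathbf y=\mathbf Z\mathbf Z_R^{-1}\mathbf y_R$. This is a projector onto $\widehat U$ that uses only the pivot entries of $\mathbf y$. For $\widehat U=\{0\}$, set $\mathbf Q=0$.

**Algorithm 1** (adaptive transfer). The input is a fixed or random set $W$ of positions and a finite set $I\subset[0,1]$.

1. For each $k\in[D]$, start with $\widehat U=\{0\}$ and do the following.
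   - (a) Let $\mathbf Q_k$ be the projector of $\widehat U$.
   - (b) Evaluate $\mathcal Y=\mathcal T-\mathcal T\bullet_k\mathbf Q_k$ on $W$, drawing $W$ afresh if it is random.
   - (c) If $\mathcal Y_\omega(x)\ne0$ at one of these positions, read the mode-$k$ fiber of $\mathcal T$ through it. Add this fiber to $\widehat U$ and return to (a).
2. At each $x\in I$, read the entries all of whose discrete indices are pivots.
3. Return $S_I(\mathcal T\bullet_1\mathbf Q_1\cdots\bullet_D\mathbf Q_D)$.

The three choices of $W$ that we need are given in Appendices B and C.

### 3.3 Minimal reconstruction error under subspace transfer

In both theorems, $C_0$ is a sufficiently large constant depending only on $D$, $\kappa$, $w$ and the kernel.

**Theorem 3.1 (Sobolev kernels).** For all mode sizes and all $N\ge C_0n_1$,
$$E^{\rm al}(N)\asymp\min\Big\{1,\frac VN\Big\}^\beta,\qquad E^{\rm ran}(N)\asymp E^{\rm ad}(N)\asymp\Big(\frac{n_1}N\Big)^\beta,\qquad E^{\rm ra}(N)\asymp N^{-\beta}.$$
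If $\beta>1/2$, which always holds for $w=2$, then
$$E^{\rm fix}(N)\asymp\begin{cases}(n_1/N)^{1/2},&N\le n_1n_2,\\[2pt] n_2^{-1/2}\,(n_1n_2/N)^\beta,&N\ge n_1n_2.\end{cases}$$
If $\beta<1/2$, then $E^{\rm fix}(N)\asymp(n_1/N)^\beta$.

**Theorem 3.2 (Gaussian kernel).** Let $\psi(t)=t\log t$. The following hold for all mode sizes and all $N\ge C_0n_1$.

1. If $N\ge C_0V$, then $\log(1/E^{\rm al}(N))\asymp\psi(N/V)$.
2. Each of $E^{\rm ran}$, $E^{\rm ad}$ and $E^{\rm ra}$ satisfies $\log(1/E(N))\asymp\psi(N)$.
3. If $N\le n_1n_2/2$, then $E^{\rm fix}(N)\asymp(n_1/N)^{1/2}$.
4. If $N\ge C_0n_1n_2$, then
$$n_1^{-1/2}e^{-C\psi(N/n_1)}\le E^{\rm fix}(N)\le e^{-c\psi(N/n_1)}.$$
In particular, $\log(1/E^{\rm fix}(N))\asymp\psi(N/n_1)$ if also $\log n_1\le n_2$.

All lower bounds use tensors of rank one. The theorems therefore remain true under any additional upper bounds on the Tucker ranks.

The theorems have three consequences for (8). First, with good design points and $\lambda\downarrow0$, its Sobolev rate and the order of its Gaussian exponent are optimal among aligned methods. This remains so when the core and discrete factors are known, because they are fixed in the aligned lower bounds.

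Second, alignment has a cost that grows with the mode sizes. Take $n\times n\times\infty$ tensors, a Sobolev kernel with $\beta>1/2$, and the budget of $p$ whole slices. The aligned error $p^{-\beta}$ can be divided by a factor of order $\sqrt n$ with a fixed design, $n^\beta$ with randomization or adaptivity, and $n^{2\beta}$ with both. No larger gain is possible. Further discrete modes increase the aligned error but leave the other four rates unchanged.

Third, the kernel changes the ranking of the classes. For the Gaussian kernel, which is the one used in [1], randomization or adaptivity alone already gives the optimal order of the exponent. Fixed designs undergo an abrupt transition: their error falls from order $n^{-1/2}$ to $e^{-\Theta(n\log n)}$ between the budgets $n^2/2$ and $C_0n^2$.

## 4 Lower bounds

All examples have the form
$$\mathcal T=\mathbf a_1\circ\dots\circ\mathbf a_D\circ f,$$
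where the $\mathbf a_k$ are unit vectors with squared entries at most $2/n_k$. Such a tensor lies in $\mathbb T$ if $\|f\|_{\mathcal H}\le1$, and $\|\mathcal T\|_w=\|f\|_w$. Unless specified otherwise, $\mathbf a_k$ is the constant unit vector. If two members of $\mathbb T$ give the same answers, a method errs by at least half their distance on one of them.

### 4.1 Aligned designs and unrestricted methods

With constant $\mathbf a_k$, an entry or a whole slice reveals one value of $f$. Let $p=\lfloor N/V\rfloor$ for an aligned method, and $p=N$ for an unrestricted one.

**Sobolev kernels.** Split $[0,1]$ into $4(p+1)$ equal intervals and run the method on the zero tensor. The interior of some interval is left unqueried with probability at least $3/4$. Let $f$ be its bump. On this event the method returns the same output for $\mathcal T$ and $-\mathcal T$. For $\varepsilon<\|f\|_w$, the two failure probabilities therefore sum to at least $3/4>2/3$. By (4), the error is at least $c(p+1)^{-\beta}$. This proves the lower bounds for $E^{\rm al}$ and $E^{\rm ra}$ in Theorem 3.1.

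The same argument shows why incoherence is assumed. Without it, the bump may occupy a single continuous fiber. Splitting each fiber into $\lceil4N/V\rceil$ intervals then gives the lower bound $c\min\{1,V/N\}^\beta$ for every method.

**The Gaussian kernel.** We use a Gaussian prior, as in [19]. Let $F=\{\varphi\pi:\deg\pi\le p\}$ carry the $L_2$ inner product, and let $\xi$ be a standard Gaussian element of $F$. Put
$$f=\sigma\xi,\qquad\sigma=\rho_p/\sqrt{12(p+1)}.$$
By (7) and Markov's inequality, $\|f\|_{\mathcal H}\le1$ with probability at least $11/12$.

Let $\hat f$ be the contraction of the output with the vectors $\mathbf a_k$. If $\varepsilon$ exceeds the error of the method, then
$$\mathbb P(\|f-\hat f\|_2\le\varepsilon)\ge\tfrac23\cdot\tfrac{11}{12}.$$
Now condition on the internal randomness and then on the answers, one at a time. Each answer fixes one linear functional of $\xi$, and $\dim F=p+1$. Hence there is a unit vector $e\in F$, determined by the conditioning, for which $\langle\xi,e\rangle$ is still standard normal. It follows that
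$$\mathbb P(\|f-\hat f\|_2\le\varepsilon)\le\mathbb P(|\langle f-\hat f,e\rangle|\le\varepsilon)\le\varepsilon/\sigma.$$
The error is thus at least $11\sigma/18$. This proves the lower bounds on the errors in parts 1 and 2 of Theorem 3.2.

### 4.2 Randomization or adaptivity alone

Let the kernel be of Sobolev type, and split $[0,1]$ into $\lceil8N/n_1\rceil$ equal intervals. Their bumps satisfy $\|f\|_w\ge c(n_1/N)^\beta$.

Run a deterministic adaptive method on the zero tensor. The interior of some interval receives at most $n_1/8$ queries. Let $f$ be its bump, and let $\mathbf a_1$ be the normalized indicator of the mode-1 indices absent from these queries. Both $\mathcal T$ and $-\mathcal T$ give only zero answers, so the error is at least $\|f\|_w$.

For a randomized nonadaptive method, the interior of some interval receives at most $n_1/8$ queries in expectation. With probability at least $3/4$ it receives at most $n_1/2$. Let $f$ be its bump, and draw $\mathbf a_1$ uniformly from $\{\pm n_1^{-1/2}\}^{n_1}$.

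Fix the internal randomness within this event. Flipping the signs of $\mathbf a_1$ at all indices absent from those queries preserves the answers and moves $\mathcal T$ by at least $\sqrt2\|f\|_w$. This operation pairs up the choices of $\mathbf a_1$. For $\varepsilon<\|f\|_w/\sqrt2$, the average failure probability is therefore at least $\frac34\cdot\frac12>\frac13$.

This proves the lower bounds for $E^{\rm ad}$ and $E^{\rm ran}$ in Theorem 3.1. It also proves the one for $E^{\rm fix}$ when $\beta<1/2$.

### 4.3 Fixed designs

A fixed design allows one discrete factor to erase all observations of a part of another. For tabular matrices, an obstruction to exact universal completion appears in [8, Claim 5.2]. We need a quantitative bound that also involves the continuous factor.

**Lemma 4.1.** Let $\|f\|_{\mathcal H}=1$ and $n_1/2\le M\le n_1n_2/2$. Suppose that at most $M$ positions of a fixed design have $f(x)\ne0$. Then every deterministic method using this design has error at least $\frac12\sqrt{n_1/M}\,\|f\|_w$.

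*Proof.* Put $u=\lfloor n_1n_2/(2M)\rfloor$. Then $1\le u\le n_2$ and $u\ge n_1n_2/(4M)$.

Among the positions with $f(x)\neq0$, let $B$ be the set of the $u$ least frequent mode-2 indices. They account for at most $uM/n_2\le n_1/2$ positions. Let $\mathbf a_1$ be the normalized indicator of the mode-1 indices absent from those positions. Let $\mathbf a_2^\pm$ have the entries $\pm n_2^{-1/2}$ on $B$ and $n_2^{-1/2}$ elsewhere.

The two resulting tensors agree on the whole design. Their distance is $2\sqrt{u/n_2}\,\|f\|_w\ge\sqrt{n_1/M}\,\|f\|_w$. ∎

For a Sobolev kernel, split $[0,1]$ into $m=\lceil2N/(n_1n_2)\rceil$ equal intervals and put $M=N/m$. Then $n_1/2\le M\le n_1n_2/2$, and the interior of some interval contains at most $M$ positions. Lemma 4.1 with its bump gives
$$E^{\rm fix}(N)\ge c\sqrt{n_1/N}\;m^{1/2-\beta}.$$
This is the remaining lower bound of Theorem 3.1.

For the Gaussian kernel and $N\le n_1n_2/2$, apply Lemma 4.1 with $f=\varphi$ and $M=N$. This gives the lower bound in part 3 of Theorem 3.2.

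For part 4, choose a mode-1 index that occurs in at most $p=\lfloor N/n_1\rfloor$ positions. Let $f=\varphi\pi$ have unit $\mathcal H$-norm, where $\pi$ has degree at most $p$ and vanishes at their $x$-coordinates. Flipping the sign of $\mathbf a_1$ at this index does not change the answers. By (7),
$$E^{\rm fix}(N)\ge n_1^{-1/2}\rho_p,$$
as required.

## 5 Conclusions

We determined how much the choice of observed entries can improve functional Tucker transfer for noiseless incoherent tensors of bounded rank. Among aligned methods, the power function bound of [1] already has the optimal rate. Unaligned methods improve on it by the amounts in Theorems 3.1 and 3.2, and rank-one examples exclude any further gain in order.

Two boundary cases for fixed designs remain open: the Sobolev rate at $\beta=1/2$, and the location of the Gaussian transition between $n_1n_2/2$ and $C_0n_1n_2$. We have not optimized the dependence on $\kappa$ and $D$. The results count observations only. Our fixed designs are obtained by probabilistic arguments, and we do not give an efficient reconstruction for them. Algorithm 1 tests exact equalities, so noisy data would need a separate analysis.

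## Appendix A. Completion of a single slice

This appendix supplies two auxiliary results on tabular tensors. For matrices, Lemma A.1 is close to the spectral estimate of [8]. Testing against incoherent vectors follows an idea of [20], and Lemma A.2 is a form of cross completion [9, 11].

### A.1 Approximate completion

**Lemma A.1.** Allow any $D\ge1$. For every $M>0$ there is a set $\Omega(M)\subset\Lambda$ of at most $M$ indices with the following property. If incoherent tensors $\mathcal X$ and $\mathcal X'$, possibly with different subspaces, agree on $\Omega(M)$, then
$$\|\mathcal X-\mathcal X'\|\le C\sqrt{n_1/M}\,(\|\mathcal X\|+\|\mathcal X'\|).$$

*Proof.* If $M<Dn_1$, take the empty set. Otherwise put $t_k=\lfloor M/(Dn_k)\rfloor\ge M/(2Dn_k)$.

*Choice of the set.* For each $k$ and $i\in[n_k]$, draw $t_k$ independent uniform indices $\omega^{i,1},\dots,\omega^{i,t_k}$ with $k$th coordinate $i$. Define a linear map $e_k:\mathbb R^\Lambda\to\mathbb R^{n_k}$ by
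$$e_k(\mathcal Z)_i=\frac1{t_k}\sum_{j}\mathcal Z_{\omega^{i,j}}-\frac{n_k}V\sum_{\omega:\,\omega_k=i}\mathcal Z_\omega.$$
Let $\mathcal Z$ be an outer product of sign vectors. The coordinates of $e_k(\mathcal Z)$ are independent and, by Hoeffding's lemma, sub-Gaussian with variance proxy $1/t_k$. Hence
$$\mathbb E\exp\big(t_k\|e_k(\mathcal Z)\|^2/4\big)\le2^{n_k/2}.$$
There are at most $2^{Dn_1}$ such outer products, and $2^{(D+1/2)n_1}e^{-(D+1)n_1}<1$. So for each $k$, some outcome satisfies $\|e_k(\mathcal Z)\|^2\le4(D+1)n_1/t_k$ for all of them.

Fix these outcomes, and let $\Omega(M)$ consist of all drawn indices. Its size is at most $\sum_kn_kt_k\le M$. By convexity in each factor, all real vectors $\mathbf z_l$ satisfy
$$\|e_k(\mathbf z_1\circ\dots\circ\mathbf z_D)\|\le C\sqrt{n_1n_k/M}\;\prod_l\|\mathbf z_l\|_{\max},\tag{9}$$
where $\|\cdot\|_{\max}$ is the largest absolute entry.

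*Contractions of the difference.* Put $\Delta=\mathcal X-\mathcal X'$ and $\delta=\sqrt{n_1/M}(\|\mathcal X\|+\|\mathcal X'\|)$. Fix $k$. For $l\ne k$, let $\mathbf y_l$ be unit vectors with $\|\mathbf y_l\|_{\max}^2\le\kappa/n_l$. Let $\mathcal Y$ be their outer product with the all-ones vector in mode $k$. Write $*$ for the entrywise product.

In orthonormal bases of its subspaces, $\mathcal X$ is a sum of at most $\kappa^D$ outer products, each with entries at most $C\|\mathcal X\|/\sqrt V$. The same holds for $\mathcal X'$. The entries of $\mathcal Y$ are at most $C\sqrt{n_k/V}$. Applying (9) term by term gives
$$\|e_k(\Delta*\mathcal Y)\|\le C(n_k/V)\,\delta.$$
Since $\Delta$ vanishes on $\Omega(M)$, the vector $e_k(\Delta*\mathcal Y)$ is $-n_k/V$ times the contraction of $\Delta$ with the $\mathbf y_l$. This contraction therefore has norm at most $C\delta$.

Let $\mathbf P_l$ and $\mathbf P'_l$ be the orthogonal projectors onto the subspaces of $\mathcal X$ and $\mathcal X'$. Summing over orthonormal basis vectors yields
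$$\|\Delta\bullet_{l\ne k}\mathbf P_l\|\le C\delta,\qquad\|\Delta\bullet_{l\ne k}\mathbf P'_l\|\le C\delta,\tag{10}$$
where $\bullet_{l\ne k}$ denotes multiplication in all modes except $k$.

*Conclusion.* We have $\mathcal X\bullet_k(\mathbf I-\mathbf P'_k)=\Delta\bullet_k(\mathbf I-\mathbf P'_k)$. The left side is unchanged by the projectors $\mathbf P_l$ with $l\ne k$, so (10) bounds its norm by $C\delta$.

Let $\Pi'$ apply all the $\mathbf P'_k$. Telescoping over the modes gives $\|\mathcal X-\Pi'\mathcal X\|\le C\delta$. Finally, $\Pi'\mathcal X-\mathcal X'=\Pi'\Delta$ has norm at most $C\delta$ by (10). ∎

Taking $\mathcal X'=0$ and $M$ a large multiple of $n_1$ gives a *hitting set*: a set of at most $Cn_1$ indices on which no nonzero incoherent tensor vanishes.

### A.2 Exact completion

A *cross* consists of a set $\Omega_0\subset\Lambda$ together with, for each $k$, all mode-$k$ fibers indexed by a set $\Omega_k\subset\prod_{l\ne k}[n_l]$. Call it *good* for $(U_1,\dots,U_D)$ if:

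- no nonzero element of $\bigotimes_lU_l$ vanishes on $\Omega_0$; and
- for each $k$, no nonzero element of $\bigotimes_{l\ne k}U_l$ vanishes on $\Omega_k$.

**Lemma A.2.** A good cross determines every $\mathcal X\in\bigotimes_lU_l$, by a rule that does not use the $U_l$. Moreover:

1. There is a fixed cross of at most $Cn_1n_2$ entries that is good for all incoherent subspaces.
2. There is a random cross of at most $Cn_1$ entries, with $|\Omega_0|\le C$, that is good for any given incoherent subspaces with probability at least $2/3$.

*Proof.* Let $\widehat U_k\subset U_k$ be the span of the observed mode-$k$ fibers. If $\mathbf y\perp\widehat U_k$, then $\mathcal X\bullet_k\mathbf y^{\mathsf T}$ lies in $\bigotimes_{l\ne k}U_l$ and vanishes on $\Omega_k$. It is therefore zero. Thus $\mathcal X\in\bigotimes_k\widehat U_k$, and it is the only element of this known space with the observed entries on $\Omega_0$.

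For part 1, take hitting sets. Then $|\Omega_k|\le C\max_{l\ne k}n_l$ for $k\geq1$, so the fibers of each mode cost at most $Cn_1n_2$ entries.

For part 2, form each of the $D+1$ sets from $3(D+1)\kappa^{2D}$ independent uniform draws. Consider the elements of the relevant product space that vanish at the indices drawn so far. As long as they form a nonzero space, the next draw lowers its dimension with probability at least $\kappa^{-D}$, by (1). The expected number of draws needed is at most $\kappa^{2D}$. Markov's inequality and a union bound finish the proof. ∎

## Appendix B. Reconstruction error for Sobolev kernels

We treat aligned and randomized designs first, then fixed designs, then Algorithm 1. The arguments use the kernel only through $g$, so they are also available in Appendix C.

### B.1 Aligned and randomized designs

Reading the slices at $I_p$ costs $Vp$ entries and gives error $g(I_p)$ by (2). If $N<V$, the zero output has error at most $C$. By (3) and (6), this proves the aligned upper bounds in both theorems.

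Next, read one random cross from Lemma A.2 at every point of $I_p$. This costs at most $Cn_1p$ entries. Whether the cross is good depends only on the common subspaces of the slices. With probability at least $2/3$, all $p$ slices are therefore recovered. By (2) and (3), $E^{\rm ran}(N)\le C(n_1/N)^\beta$.

### B.2 Fixed designs

For a fixed design, the method returns a member of $\mathbb T$ that agrees with the data. This choice can be made measurably, because $\mathbb T$ is compact in the uniform norm and the data map is continuous. It suffices to bound the distance between two tensors $\mathcal T,\mathcal T'\in\mathbb T$ with the same data.

We distribute the budget over scales, following Maiorov's discretization technique [21]. Assume (3). Write $J_j=I_{2^j}$ and $J_{-1}=\emptyset$, and set $R_j=S_{J_j}-S_{J_{j-1}}$, where $S_\emptyset=0$. Then (2) gives
$$\|R_j\mathcal T\|_w\le C2^{-j\beta}.$$

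Choose an integer $L\ge0$ and numbers $M_j>0$ for $j\ge L$. The design has two parts:

- the fixed cross of Lemma A.2, read at each point of $J_{L-1}$;
- for each $j\ge L$, the set $\Omega(M_j)$, read at each point of $J_j\cup J_{j-1}$.

The first part gives $S_{J_{L-1}}(\mathcal T-\mathcal T')=0$. Hence $\mathcal T-\mathcal T'=\sum_{j\ge L}R_j(\mathcal T-\mathcal T')$, with convergence in $\|\cdot\|_w$.

For every $x$, the tensors $(R_j\mathcal T)(x)$ and $(R_j\mathcal T')(x)$ are incoherent, since they are linear combinations of slices. They also agree on $\Omega(M_j)$. Applying Lemma A.1 at each $x$ and taking $L_w$ norms gives
$$\|\mathcal T-\mathcal T'\|_w\le C\sum_{j\ge L}2^{-j\beta}\min\{1,\sqrt{n_1/M_j}\}.\tag{11}$$

**The case $\beta>1/2$.** Fix $\theta\in(1,2\beta)$ and put $M_j=M2^{-\theta(j-L)}$. Only finitely many of the sets $\Omega(M_j)$ are nonempty. If $L=0$ or $M=n_1n_2$, the design has at most $C_12^LM$ entries for a constant $C_1$, because $\theta>1$. Since $\theta<2\beta$, the bound (11) is at most
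$$C\,2^{-L\beta}\sqrt{n_1/M}.$$

If $N\le2C_1n_1n_2$, choose $L=0$ and $M=N/C_1$. Otherwise choose $M=n_1n_2$ and $L=\lfloor\log_2(N/(C_1n_1n_2))\rfloor$. These choices give the two upper bounds in Theorem 3.1.

The Gaussian kernel satisfies (3) with $\beta=1$. The first choice therefore also proves the upper bound in part 3 of Theorem 3.2.

**The case $\beta<1/2$.** Fix $\theta\in(2\beta,1)$ and an integer $m\ge0$. Take $L=0$ and $M_j=n_12^{\theta(m-j)}$ for $j\le m$. For $j>m$, take $M_j=1/2$, so that nothing is read. The cost is at most $Cn_12^m$, and (11) is at most $C2^{-m\beta}$. Choosing $2^m\asymp N/n_1$ gives the claim.

### B.3 Adaptive designs

Call a fixed or random set $W$ of positions a *test of accuracy $\varepsilon$* if every incoherent $\mathcal Y$ with $\|\mathcal Y\|_w>\varepsilon\|\mathcal Y\|_{\mathcal H}$ vanishes on $W$ with probability at most $1/(3D(\kappa+1))$.

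**Lemma B.1.** Let $W$ be a test of accuracy $\varepsilon$ with at most $M$ positions. On $\mathbb T$, Algorithm 1 reads at most $C(M+n_1+|I|)$ entries and has error at most $C(\varepsilon+g(I))$. It is deterministic if $W$ is fixed.

*Proof.* Let $U_k$ be the incoherent subspaces of $\mathcal T$. During the treatment of mode $k$, we always have $\widehat U\subset U_k$.

By Cramer's rule and the choice of pivots, the entries of $\mathbf Z\mathbf Z_R^{-1}$ are at most $1$ in absolute value. For $\mathbf y\in U_k$, this gives
$$\|\mathbf Q_k\mathbf y\|\le\kappa\sqrt{n_k}\,\|\mathbf y\|_{\max}\le\kappa^{3/2}\|\mathbf y\|.$$
Thus $\bullet_k\mathbf Q_k$ preserves the quasitensors with slices in $\bigotimes_lU_l$. On these, it increases $\|\cdot\|_w$ and $\|\cdot\|_{\mathcal H}$ by a factor of at most $\kappa^{3/2}$. In particular, each residual $\mathcal Y$ in step 1(b) is incoherent, and $\|\mathcal Y\|_{\mathcal H}\le C$.

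An entry of $\mathcal Y$ needs at most $\kappa+1$ entries of $\mathcal T$. A nonzero entry identifies a fiber outside $\widehat U$, so step 1(c) increases $\dim\widehat U$. Each mode therefore uses at most $\kappa$ whole fibers and $\kappa+1$ tests. Step 2 reads at most $\kappa^D|I|$ entries, and these determine the output. This proves the cost bound. On inputs outside $\mathbb T$, we stop the algorithm if it reaches this bound.

Each residual is determined before its test is drawn. By a union bound, with probability at least $2/3$ the final residuals all satisfy
$$\|\mathcal T-\mathcal T\bullet_k\mathbf Q_k\|_w\le C\varepsilon.$$
For a fixed test this holds with certainty. Put $\mathcal T^Q=\mathcal T\bullet_1\mathbf Q_1\cdots\bullet_D\mathbf Q_D$. Telescoping gives $\|\mathcal T-\mathcal T^Q\|_w\le C\varepsilon$, and (2) gives $\|\mathcal T^Q-S_I\mathcal T^Q\|_w\le Cg(I)$. ∎

By (2), an incoherent $\mathcal Y$ with $\|\mathcal Y\|_w>g(I_p)\|\mathcal Y\|_{\mathcal H}$ has a nonzero slice at some point of $I_p$. This yields two tests $W=\Omega\times I_p$ of accuracy $g(I_p)$.

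- If $\Omega$ is a hitting set, then $W$ is a fixed test of size at most $Cn_1p$.
- If $\Omega$ consists of a sufficiently large constant number of uniform indices, then $W$ is a random test of size at most $Cp$. Indeed, by (1), each index detects the nonzero slice with probability at least $\kappa^{-D}$.

Lemma B.1 with $I=I_p$ now gives $E^{\rm ad}(N)\le C(n_1/N)^\beta$ and $E^{\rm ra}(N)\le CN^{-\beta}$ for $N\ge C_0n_1$. This completes the proof of Theorem 3.1.

## Appendix C. Reconstruction error for the Gaussian kernel

The fixed test in Appendix B has a size proportional to the product of $n_1$ and the number of design points. For the Gaussian kernel, their sum is enough. Below, $\eta_\ell$ denotes a quantity of the form $C^\ell/\sqrt{\ell!}$, where $C$ may change from line to line. For sufficiently large $\ell$, we have $\eta_\ell\le e^{-c\psi(\ell)}$.

### C.1 A small stable test

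We use two published facts.

- **Sign patterns** (Warren's bound; see [22]). Any $t\ge v$ polynomials of degree at most $b$ in $v$ real variables have at most $(8ebt/v)^v$ sign vectors in $\{-,0,+\}^t$.
- **Nets** [23]. Let a family of subsets of a finite set have VC dimension at most $v$, where $v\geq1$, and let $0<\epsilon\le1/2$. Then there is a set of $O(v\epsilon^{-1}\log(1/\epsilon))$ points that meets every member of density at least $\epsilon$.

**Lemma C.1.** Allow any $D\ge1$. For each integer $\ell\ge1$, there is a fixed set $W$ of at most $C(n_1+\ell)$ positions such that every incoherent quasitensor $\mathcal Y$ with fibers in $\mathcal H$ satisfies
$$\|\mathcal Y\|_\infty\le C^\ell\sqrt V\max_{(\omega,x)\in W}|\mathcal Y_\omega(x)|+\eta_\ell\|\mathcal Y\|_{\mathcal H}.\tag{12}$$

*Proof.* First let $\mathcal Z\ne0$ be incoherent with polynomial continuous fibers of degree less than $\ell$. Consider the grid $G=\{j/(2\ell):j\in[2\ell]\}$. For any $\ell$ points of $G$, the absolute values of the Lagrange polynomials sum on $[0,1]$ to at most
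$$\sum_{j=1}^\ell\frac{(2\ell)^{\ell-1}}{(j-1)!\,(\ell-j)!}=\frac{(4\ell)^{\ell-1}}{(\ell-1)!}\le11^\ell.$$
Hence fewer than $\ell$ points of $G$ have $\|\mathcal Z(x)\|<11^{-\ell}\|\mathcal Z\|_\infty$. Applying the consequence of (1) at the other points shows that the set
$$\Big\{(\omega,x)\in\Lambda\times G:\ \mathcal Z_\omega(x)^2\ge\frac{11^{-2\ell}\|\mathcal Z\|_\infty^2}{2V}\Big\}\tag{13}$$
has density at least $1/(4\kappa^D)$.

Parametrize $\mathcal Z$ by factor matrices of size $n_k\times\kappa$ and a core of $\kappa^D$ polynomials. Treat the threshold in (13) as one more parameter. There are
$$v=\kappa\sum_kn_k+\kappa^D\ell+1$$
parameters. Membership of a given position in (13) is decided by the sign of a polynomial of degree at most $2D+2$ in them. If $t\ge v$ positions are shattered, then $2^t\le(8e(2D+2)t/v)^v$, so $t\le Cv$.

The net theorem thus provides a set $W$ of at most $C(n_1+\ell)$ positions that meets every set (13). Consequently,
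$$\|\mathcal Z\|_\infty\le11^\ell\sqrt{2V}\max_W|\mathcal Z_\omega(x)|.\tag{14}$$

For a general $\mathcal Y$, use (5) to write $\mathcal Y=\varphi\,(\mathcal Z+\mathcal R)$, where $\mathcal Z$ contains the terms of degree less than $\ell$. The Taylor coefficients of $\mathcal Y/\varphi$ lie in the product space of $\mathcal Y$. Hence $\mathcal Z$ and $\mathcal R$ are incoherent. By the Cauchy–Schwarz inequality,
$$\|\mathcal R\|_\infty\le\Big(\sum_{j\ge\ell}\frac{d^{-2j}}{j!}\Big)^{1/2}\|\mathcal Y\|_{\mathcal H}\le\eta_\ell\|\mathcal Y\|_{\mathcal H}.$$
By (1), $\sqrt V|\mathcal R_\omega(x)|\le C\|\mathcal R\|_\infty$. Substituting $\mathcal Z=\mathcal Y/\varphi-\mathcal R$ in (14) and using $c\le\varphi\le1$ proves (12). ∎

### C.2 Adaptive and randomized designs

The set $W$ of Lemma C.1 is a fixed test of accuracy $\eta_\ell$. By Lemma B.1 with $I=I_\ell$ and by (6), Algorithm 1 has error at most $\eta_\ell$ and reads at most $C(n_1+\ell)$ entries. For $N\ge C_0n_1$ we may take $\ell\asymp N$. Therefore
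$$E^{\rm ra}(N)\le E^{\rm ad}(N)\le e^{-c\psi(N)}.$$

For a nonadaptive method, draw the random cross of Lemma A.2 and $\kappa^D$ independent uniform points of $[0,1]$. Read the cross at these points, and also read $\Omega_0\times I_\ell$. The cost is at most $C(n_1+\ell)$.

Let $F$ be the span of all slices of $\mathcal T$, so that $\dim F\le\kappa^D$. The continuous fibers are entire functions. Hence any proper subspace of $F$ contains $\mathcal T(x)$ for only finitely many $x\in[0,1]$. The random slices therefore span $F$ almost surely.

If the cross is good, these slices are recovered and $F$ is known. Each slice at $I_\ell$ is then the unique element of $F$ with the observed entries on $\Omega_0$. Interpolation gives error at most $\eta_\ell$, so $E^{\rm ran}(N)\le e^{-c\psi(N)}$. This proves part 2 of Theorem 3.2.

### C.3 Fixed designs

Let $W_0$ be the set of Lemma C.1. For each $k$, let $W_k$ be the corresponding set with mode $k$ omitted. Read the entries at $W_0$ and all mode-$k$ fibers indexed by $W_k$. The cost is at most
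$$C(n_1+\ell)+C\sum_kn_k\Big(\max_{l\ne k}n_l+\ell\Big)\le Cn_1(n_2+\ell).$$

Let $\mathcal T,\mathcal T'\in\mathbb T$ have the same data, with incoherent subspaces $U_k$ and $U_k'$. The observed mode-$k$ fibers span a space $\widehat U_k\subset U_k\cap U'_k$. Let $\mathbf P_k$ be its orthogonal projector, and let $\Pi$ apply all the $\mathbf P_k$.

Take a unit vector $\mathbf y\in U_k$ orthogonal to $\widehat U_k$. The quasitensor $\mathcal T\bullet_k\mathbf y^{\mathsf T}$ is incoherent in the remaining modes, has $\mathcal H$-norm at most $1$, and vanishes on $W_k$. By (12), its uniform norm is at most $\eta_\ell$. Summing over an orthonormal basis of such vectors gives $\|\mathcal T\bullet_k(\mathbf I-\mathbf P_k)\|_\infty\le\eta_\ell$. Telescoping over the modes, and arguing likewise for $\mathcal T'$, yields
$$\|\mathcal T-\Pi\mathcal T\|_\infty+\|\mathcal T'-\Pi\mathcal T'\|_\infty\le\eta_\ell.\tag{15}$$

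Both residuals in (15) are incoherent. By (1), their entries are at most $\eta_\ell/\sqrt V$.

Now put $\mathcal Y=\Pi\mathcal T-\Pi\mathcal T'$. Its slices lie in $\bigotimes_k\widehat U_k$, so it is incoherent, and $\|\mathcal Y\|_{\mathcal H}\le2$. Since $\mathcal T$ and $\mathcal T'$ agree on $W_0$, the entries of $\mathcal Y$ there are at most $\eta_\ell/\sqrt V$. A further application of (12) gives $\|\mathcal Y\|_\infty\le\eta_\ell$. Together with (15),
$$\|\mathcal T-\mathcal T'\|_w\le\|\mathcal T-\mathcal T'\|_\infty\le\eta_\ell.$$

For $N\ge C_0n_1n_2$ we may take $\ell\asymp N/n_1$. Returning a member of $\mathbb T$ that agrees with the data then gives $E^{\rm fix}(N)\le e^{-c\psi(N/n_1)}$. This proves part 4 and completes the proof of Theorem 3.2. ∎
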